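\documentclass[envcountsame,runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\Mats}{\mathcal{A}}
\newcommand{\Reach}{\textsc{Reach}}
\newcommand{\NEXP}{\textsc{NExpTime}}

\begin{document}
\title{A dichotomy for integer assignments in weakly synchronised
programs with recursive parallelism}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A dichotomy for integer assignments with recursive parallelism}
\institute{}
\maketitle

\begin{abstract}
Hague and Lin proved that reachability is NP-complete for recursively
parallel programs with a weak global control and shared reversal-bounded
counters. Their counters change only by constants. We determine which
assignments can be added. We equip programs with banks of shared and
thread-local integer registers. A bank may be updated any number of times,
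with no reversal bound, by maps from a fixed finite set of polynomial maps
and by adding arbitrary constants. Registers are tested only when the global
control changes state, and a new thread starts with its local registers at
zero.

We classify every such set of maps. Reachability is decidable if the maps
are affine and their matrices satisfy three effectively checkable conditions.
Otherwise it is undecidable, already with two banks. Without local
registers, the conditions say that, after a linear change of variables, each
variable is only ever shifted by a constant or overwritten using earlier
variables. Reachability is then NP-complete for each fixed set of maps, and
\NEXP-complete when the set is part of the input. For every other set without
local registers, one bank gives undecidability. One shared variable with the
assignment $x:=-x$ is an example.
\end{abstract}

\section{Introduction}

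Two recursive threads that synchronise freely have an undecidable
reachability problem~\cite{R00}. Decidable models therefore limit
communication, for instance by bounding context switches~\cite{QR05}, or by
requiring a \emph{weak} global control, whose only cycles are
self-loops~\cite{L12}. Hague and Lin~\cite{HL16} combined a weak control with
recursion, unbounded fork/join parallelism and shared reversal-bounded
counters~\cite{Iba78}, and showed that reachability is NP-complete.

The only way to change an integer in their model is to add a constant to it.
Programs also reset variables, copy them, read them into local variables, and
add local totals to shared ones. For sequential programs with finite control,
the standard sufficient condition for handling such assignments is that they
are affine and their matrices generate a finite monoid~\cite{BHMR21}. One
stores a matrix of the monoid in the control-state. This method does not
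carry over to parallel programs, since the resulting control need not be
weak. Hague and Lin also raise the question of local integer values, of which
a configuration can hold unboundedly many.

\paragraph{Contributions.}
We give an exact answer for polynomial assignments. A \emph{register type}
consists of $d$ shared registers, $e$ registers local to each thread, and a
finite set $\UU$ of polynomial maps on $\Z^{d+e}$. A program may declare
several independent \emph{banks} of this type. Any thread may apply the maps,
and add arbitrary constants, as often as it likes. Registers are tested only
on transitions that change the control-state. Some such restriction is
needed, since a freely tested shared register can hold an arbitrary finite
control. Local registers are not passed to new threads or returned from them.

We define a decidable property of register types, called \emph{tameness}
(Definition~\ref{def:tame}), and prove the following.
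\begin{enumerate}
\item For every tame type, reachability is decidable (Theorem~\ref{thm:dec}).
\item For every other type it is undecidable, even with two banks and
counters that are only incremented (Theorem~\ref{thm:undec}).
\item When $e=0$, a type is tame exactly when it is affine and its data flow
is acyclic after a linear change of variables. Reachability is NP-complete
for each such type, and \NEXP-complete when the type is part of the input.
For all other types with $e=0$, one bank gives undecidability
(Theorem~\ref{thm:shared}).
\end{enumerate}
The table gives examples. The variables $x,x_1,x_2$ are shared, $y$ is local,
and assignments in parentheses are simultaneous. Every row generates a finite
monoid, so the sequential criterion does not separate them.
\begin{center}
\begin{tabular}{l@{\qquad}l}
\hline
Assignments & Reachability\\
\hline
$(x_1:=x_1+x_2,\ x_2:=0)$ & decidable\\
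$(x_1:=x_1+x_2,\ x_2:=0)$ and $x_2:=0$ & undecidable\\
$x:=-x$ & undecidable\\
$(x:=x+y,\ y:=0)$, $y:=-y$ and $y:=0$ & decidable\\
$y:=x_1$ and $x_2:=y$ & decidable\\
$y:=x$ and $x:=y$ (non-atomic increments) & undecidable\\
\hline
\end{tabular}
\end{center}

Both directions follow a tested linear form backwards through a run. For a
tame type, its coefficients on the shared registers change boundedly often,
however many threads there are and however they interleave. These
coefficients then fit into a weak control, and the theorem of Hague and Lin
applies. For any other type, either one thread of control can multiply
integers or encode words, or the coefficients can be made to oscillate.
Threads can synchronise on an oscillation without testing anything until the
end of the run.

\paragraph{Related Work.}
The finite monoid condition comes from loop acceleration~\cite{FL02}. Integer
vector addition systems with resets were studied by Haase and
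Halfon~\cite{HH14}. Blondin, Haase, Mazowiecki and Raskin~\cite{BHMR21} treat
all finite monoids, and our annotation of control-states adapts their
reduction. Blondin and Raskin~\cite{BR21} classify the classes of matrices
that are closed under adding and renaming counters. These works concern
sequential systems with finite control. We classify each individual set of
maps, with no closure under renaming, in the presence of recursion and
parallelism.

Backward propagation of affine forms is a standard tool of program
analysis~\cite{MS04}. The closest earlier lower bound that we know is due to
M\"uller-Olm and Seidl~\cite{MS01}. They showed that copy assignments can
force threads into step without any tests, which makes optimal slicing of
parallel programs with procedures undecidable. Their reduction chooses its
own assignments. Ours must work with any given type that is not tame.

The acyclic monoids below are the finite $\mathcal R$-trivial matrix monoids.
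Such monoids are classically associated with partially ordered
automata~\cite{BF80} and are known to be triangularisable~\cite{AMSV09}. We
prove the form of this fact that we need.

\section{Preliminaries}

\subsubsection{Matrix Monoids}
Register values are column vectors. Linear forms are row vectors over $\Q$,
and we call them \emph{weights}. Let $M$ be a finitely generated monoid of
integer matrices. It is decidable whether $M$ is finite~\cite{MS77}. If $M$
is infinite, then some element of $M$ has infinitely many distinct
powers~\cite{MZ75}. A weight $w$ lies on a \emph{proper cycle} if
$wPQ=w\neq wP$ for some $P,Q\in M$.

\subsubsection{Acyclic Monoids}
Given a basis $v_1,\dots,v_d$ of the row space $\Q^d$, let $V_i$ be the span
of $v_1,\dots,v_i$, with $V_0=\{0\}$. A matrix $A$ \emph{fixes} $v_i$ if
$v_iA=v_i$, and \emph{lowers} $v_i$ if $v_iA\in V_{i-1}$. A monoid is
\emph{acyclic} if, for some basis, each of its matrices fixes or lowers each
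basis vector. It is enough to check this for generators. In the variables
$z_i=v_ix$, the assignment $x:=Ax$ then either leaves $z_i$ unchanged or
overwrites it by a linear combination of $z_1,\dots,z_{i-1}$.

\begin{lemma}\label{lem:acyclic}
A finitely generated monoid $M$ of $d\times d$ integer matrices is acyclic
iff it is finite and no weight lies on a proper cycle. In that case
$A^{d+1}=A^d$ for all $A\in M$, and every sequence $w,wA_1,wA_1A_2,\dots$
with $A_i\in M$ changes value fewer than $2^d$ times.
\end{lemma}
\begin{proof}
Let $M$ be acyclic. Give $w=\sum_i c_iv_i$ the rank
$\sum_{c_i\neq0}2^{i-1}$. If $wA\neq w$, take the largest $i$ such that
$c_i\neq0$ and $A$ lowers $v_i$. In $wA$ the $i$th coefficient is zero and
the higher ones are unchanged, so the rank drops. This bounds the number of
changes and excludes proper cycles. Each element of $wM$ is reached using
fewer than $2^d$ generators, so all orbits are finite, and hence so is $M$.
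By induction on $i$, the matrix $A$ fixes every vector of $V_iA^i$. Thus
$A^{d+1}=A^d$.

Conversely, suppose that $v_1,\dots,v_{i-1}$ have been chosen, and take any
$v\notin V_{i-1}$. As long as some $A\in M$ has $vA\neq v$ and
$vA\notin V_{i-1}$, replace $v$ by $vA$. The orbit is finite and there are no
proper cycles, so this stops. The final vector serves as $v_i$. \qed
\end{proof}

\subsubsection{Undecidable Problems}
We reduce from two problems. The first asks whether two context-free
languages over $\{1,2\}$ intersect~\cite{Har67}. The second is Hilbert's
tenth problem~\cite{Mat93}, in the form of solvability over $\N$ of a system
of linear equations and equations $z=mn$.

\section{Formal Models}

\subsubsection{Weakly Synchronised Systems}
We use the ground-tree rewrite systems with state and reversal-bounded
counters (rbGTRS) of~\cite{HL16}, with rules in fork/join form. A
configuration consists of a control-state, a finite labelled binary tree, and
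integer values for finitely many counters. A rule rewrites a subtree in one
of three ways, where $a,b,c$ are leaf labels and $g$ is an inner label:
\[
 \text{step: } a\to b,\qquad
 \text{fork: } a\to g(b,c),\qquad
 \text{join: } g(a,b)\to c .
\]
A rule also has a source and a target control-state, a guard, and a vector of
constants to add to the counters. The guard is a Boolean combination of
comparisons of counters with constants. In a run, each counter may switch
between increasing and decreasing at most $r$ times. The bound $r$ is given
in unary and other constants in binary. The system is \emph{weakly
synchronised} if the only cycles of its control graph are self-loops. We use
the following case of the main theorem of~\cite{HL16}.

\begin{theorem}[Hague and Lin]\label{thm:HL}
The following problem is in NP. Given a weakly synchronised rbGTRS,
control-states $s_0,s_f$, leaves $a_0,a_f$ and an existential Presburger
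formula $\varphi$, is there a run from $(s_0,a_0,0)$ to some $(s_f,a_f,\nu)$
such that $\varphi(\nu)$ holds?
\end{theorem}

Each leaf belongs to a \emph{thread}. At a fork, the first child continues
the current thread and the second starts a new one. At a join, the thread of
the second child ends and that of the first continues. A thread calls a
procedure by forking an idle child and storing the return address in the
inner label. In particular, a thread can perform the actions spelt by a word
of a given context-free language.

\subsubsection{Programs with Registers}
A \emph{register type} is given by $d,e\in\N$ and a finite set $\UU$ of maps
$\Z^{d+e}\to\Z^{d+e}$ whose coordinates are polynomials with integer
coefficients. We refer to the type simply as $\UU$.

\begin{definition}[Program over $\UU$]
A \emph{program over $\UU$} is a weakly synchronised rbGTRS with a finite
list of \emph{banks}. For each bank, a configuration holds a shared vector
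$x\in\Z^d$ and a local vector $y_t\in\Z^e$ for each current thread $t$. The
local vectors of a new thread are zero. A step rule, applied by thread $t$,
may carry the following.
\begin{enumerate}
\item An \emph{update} $(x,y_t):=f(x,y_t)+b$ of one bank, where
$f\in\UU\cup\{\mathrm{id}\}$ and $b\in\Z^{d+e}$.
\item If the rule changes the control-state, a \emph{test}. This is a
quantifier-free Presburger formula over the counters, the shared registers
and the local registers of $t$. It must hold before the rule is applied.
\end{enumerate}
\end{definition}

\noindent\underline{$\Reach(\UU)$}\\
\textbf{Instance:} a program over $\UU$, control-states $s_0,s_f$ and leaves
$a_0,a_f$.\\
\textbf{Question:} starting from $s_0$ and the tree $a_0$, with all counters
and registers zero, can the program reach $s_f$ with the tree $a_f$?

\subsubsection{Weights Along a Run}
Suppose that all maps in $\UU$ are affine. Their constant terms can be
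absorbed into the vectors $b$. Let $\Mats$ consist of their matrices and the
identity. We split matrices into shared and local blocks, so that a weight
with shared part $p$ and local part $q$ is transformed by
\[
 (p,q)A=(pA_{ss}+qA_{\ell s},\ pA_{s\ell}+qA_{\ell\ell}).
\]

Fix a run and a bank. Suppose that at some configuration a thread $t$
\emph{reads} the form $px+qy_t$. We give this configuration the shared weight
$p$, the local weight $q_t=q$, and local weight zero for all other threads.
Earlier configurations receive weights by going backwards as follows.
\begin{itemize}
\item Across an update of this bank by thread $t'$ with matrix $A$, replace
$(p,q_{t'})$ by $(p,q_{t'})A$.
\item Across a join, give local weight zero to the thread that ends.
\item Across a fork, discard the local weight of the thread that starts.
\end{itemize}
All other weights stay the same. The \emph{value} of a configuration is
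$px+\sum_{t'}q_{t'}y_{t'}$, computed with its own weights. The next lemma is
immediate from the definition.

\begin{lemma}\label{lem:value}
An update of the bank by thread $t'$ with constant $b$ increases the value by
$(p,q_{t'})b$, where the weights are those just after the update. No other
transition changes the value.
\end{lemma}

\subsubsection{Tame Types}
The \emph{emissions} of a local weight $q$ along $A_1,\dots,A_n\in\Mats$ are
the shared weights
\[
 \delta_i=q\,(A_1)_{\ell\ell}\cdots(A_{i-1})_{\ell\ell}\,(A_i)_{\ell s}
 \qquad(1\le i\le n).
\]
Since $(0,q)A_1=(\delta_1,0)+(0,q(A_1)_{\ell\ell})$, induction shows that the
shared part of $(p,q)A_1\cdots A_n$ is
\begin{equation}\label{eq:emit}
 p\,(A_1\cdots A_n)_{ss}+\sum_{i=1}^n\delta_i\,(A_{i+1}\cdots A_n)_{ss}.
\end{equation}
Call $q$ \emph{silent} if its emissions along all sequences are zero. The
silent weights form the largest subspace that every $A_{\ell s}$ maps to zero
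and every $A_{\ell\ell}$ maps into itself.

For $A\in\Mats$, let $A^\circ=\mathrm{diag}(A_{ss},I)$. This is the effect
that a thread sees when a new thread applies $A$. Let
$Z=\mathrm{diag}(I,0)$, which clears the local registers. From now on, $M$
is the monoid generated by $\Mats$, the matrices $A^\circ$ and $Z$.

\begin{definition}[Tame Type]\label{def:tame}
A register type is \emph{tame} if its maps are affine and the following hold.
\begin{description}
\item[(T1)] $M$ is finite.
\item[(T2)] If $wPQ=w$ with $P,Q\in M$, then $w$ and $wP$ have the same
shared part.
\item[(T3)] If $A\in\Mats$ and $pA_{ss}=p$, then $pA_{s\ell}$ is silent.
\end{description}
\end{definition}

Tameness is decidable. Condition (T1) is decidable by~\cite{MS77}. Once $M$
has been listed, (T2) and (T3) are finitely many inclusions between
computable subspaces. Condition (T3) does not follow from the others: the two
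assignments $(x_1:=x_1+y,\ y:=0)$ and $(y:=x_2,\ x_1:=0,\ x_2:=0)$ violate
only (T3).

\begin{lemma}\label{lem:corner}
Assume (T1) and (T2), and let $H=|M|$. Along any sequence
$w,wP_1,wP_1P_2,\dots$ with $P_i\in M$, the shared part changes fewer than
$H$ times. Moreover, $M_{ss}=\{P_{ss}:P\in M\}$ is an acyclic monoid.
\end{lemma}
\begin{proof}
By (T2), the first weight and the weights just after the changes are
pairwise distinct. They all lie in $wM$, which gives the bound. The set
$M_{ss}$ is a finite monoid because $P_{ss}Q_{ss}=(PZQ)_{ss}$. If
$pP_{ss}Q_{ss}=p$, then $(p,0)(PZ)(QZ)=(p,0)$, so $pP_{ss}=p$ by (T2). Now
apply Lemma~\ref{lem:acyclic}. \qed
\end{proof}

\section{Decidability}\label{sec:dec}

\begin{theorem}\label{thm:dec}
For every tame type $\UU$, the problem $\Reach(\UU)$ is decidable, and
belongs to \NEXP.
\end{theorem}

Fix a tame type. Let $H=|M|$, and let $v_1,\dots,v_d$ be a basis witnessing
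that $M_{ss}$ is acyclic. Tameness refers to the local registers of only one
thread. The main task is to deduce a bound for arbitrary interleavings of
arbitrarily many threads. We then eliminate the registers.

\paragraph{Bounding emissions.}
We first show that a local weight affects the shared weight boundedly often,
and only below the place from which it came.

\begin{lemma}\label{lem:emit}
Let $A_1,\dots,A_n\in\Mats$.
\begin{enumerate}
\item Every local weight $q$ has at most $H$ non-zero emissions along
$A_1,\dots,A_n$.
\item If $A\in\Mats$ and $A_{ss}$ lowers $v_i$, then all emissions of
$v_iA_{s\ell}$ lie in $V_{i-1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Follow $(0,q)$ along
$(A_1^\circ)^d,A_1,\dots,(A_n^\circ)^d,A_n$. By Lemma~\ref{lem:acyclic}, the
shared part just before $A_j$ is fixed by $(A_j)_{ss}$. By (T3), what it
contributes to the local part is silent. Hence, by induction, the local part
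just before $A_j$ differs from $q(A_1)_{\ell\ell}\cdots(A_{j-1})_{\ell\ell}$
by a silent weight. So $A_j$ changes the shared part by exactly the emission
$\delta_j$. Lemma~\ref{lem:corner} bounds the number of changes.

(2) Let $P=A_1\cdots A_n$. If $(AP)_{ss}$ fixed $v_i$, we would have
$(v_i,0)A(PZ)=(v_i,0)$, contrary to (T2). So $(AP)_{ss}$ lowers $v_i$.
By~\eqref{eq:emit},
\[
 v_i(AP)_{ss}=v_iA_{ss}P_{ss}
   +\sum_{j<n}\delta_j(A_{j+1}\cdots A_n)_{ss}+\delta_n .
\]
The space $V_{i-1}$ is invariant under $M_{ss}$. By induction on $n$, it
contains every term other than $\delta_n$, and hence also $\delta_n$. \qed
\end{proof}

\paragraph{Bounding weights in arbitrary runs.}
Let $K=(H+2)^{d+1}$.

\begin{lemma}\label{lem:key}
For every run and every form read in it, the shared weight changes at most
$K$ times. If the form is a single register, then all weights are integer
vectors whose entries are bounded by a computable constant depending only on
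$\UU$.
\end{lemma}
\begin{proof}
We process the updates of the bank in backward order, and ``before'' and
``after'' refer to this order. Write the current shared weight as
$p=\sum_ic_iv_i$. An update with matrix $A$ \emph{hits} $i$ if $c_i\neq0$
before it and $A_{ss}$ lowers $v_i$.

The update contributes $pA_{s\ell}$ to the local weight of its thread. By
(T3), up to a silent weight, this is the sum of the vectors
$c_iv_iA_{s\ell}$ over the indices $i$ that are hit. Call such a vector a
\emph{load of level $i$}. Call the local part of the form that was read the
load of level $d+1$. Up to a silent weight, the local weight of a thread is
always the sum of its loads, each multiplied by the $\ell\ell$-blocks of the
thread's updates since that load was created. An update therefore changes $p$
by
\[
 \sum_{i\text{ hit}}c_i(v_iA_{ss}-v_i)
\]
plus one emission of each existing load of its thread. By
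Lemma~\ref{lem:emit}, each load has at most $H$ non-zero emissions, and those
of a load of level $j$ lie in $V_{j-1}$.

Let $n_i$ be the number of hits of $i$, and put $N_i=1+\sum_{j\ge i}n_j$, so
that $N_{d+1}=1$. Say that an update \emph{feeds} $i$ if it hits some $j>i$,
or if a load of level above $i$ has a non-zero emission in it. At most
$(N_{i+1}-1)+HN_{i+1}$ updates feed $i$. An update that does not feed $i$
sets $c_i$ to zero if it hits $i$, and otherwise leaves $c_i$ unchanged. So
for any two consecutive hits of $i$, the first of them or some update between
them feeds $i$. Thus $n_i\le(H+1)N_{i+1}$, and $N_1\le(H+2)^d$. Every change
of $p$ involves a hit or a non-zero emission, so there are at most
$(H+1)N_1\le K$ changes.

For the second claim, cut the sequence of updates after each change of $p$.
Within a piece, $p$ is constant until the last update. Hence, after each
update by a thread $t$, the pair $(p,q_t)$ equals its value at the start of
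the piece times an element of $M$. Let $\mu\ge1$ bound the operator norms of
the elements of $M$ for the maximum norm on rows. The largest absolute value
of an entry grows by a factor of at most $\mu$ in each piece, so it never
exceeds $\mu^{K+1}$. \qed
\end{proof}

\paragraph{Eliminating the registers.}
We now prove Theorem~\ref{thm:dec}. Guess the sequence of state-changing
rules used by the run, and delete all other state-changing rules. The control
is now a path with self-loops, and each remaining test is executed exactly
once.

A \emph{probe} is a pair consisting of a test and a register that it may
read. A probe gives weights to the configurations up to its test. We give all
later configurations weight zero. By Lemma~\ref{lem:key}, these weights come
from a fixed finite set, and the shared weight of each probe changes at most
$K+1$ times.

We build an rbGTRS without registers that guesses these weights. A
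control-state additionally holds the shared weights of all probes. It also
counts the changes to this tuple, up to $K+1$ times the number of probes, so
the control is still weak. A leaf label additionally holds the local weights
of its thread for all probes. For each original rule, we include every
annotated version whose weights before the rule are obtained from those after
it by backward propagation. At the test of a probe, the weight before the
rule is the unit vector of the probed register. The initial annotation is
guessed, and the final weights must be zero. Backward propagation is
deterministic, so every complete run carries the correct weights. Conversely,
by Lemma~\ref{lem:key}, every run of the program can be annotated.

All registers start at zero. By Lemma~\ref{lem:value}, the value of a probe
is therefore the sum of the numbers $(p,q_t)b$ over the updates of its bank.
Each number is determined by the annotated rule. We add two increment-only
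counters per probe, which collect the positive and the negative terms. In the
same way we record the value of each original counter at each test. The
conjunction of the tests becomes a Presburger formula $\varphi$ on the final
counter values. The original counters and guards are kept, and the new
counters make no reversals.

There are polynomially many probes, so the new system has exponential size.
Theorem~\ref{thm:HL} completes the proof. \qed

\section{Undecidability}\label{sec:undec}

\begin{theorem}\label{thm:undec}
If $\UU$ is not tame, then $\Reach(\UU)$ is undecidable, even for programs
with two banks whose counters are only incremented.
\end{theorem}

\paragraph{Drivers.}
A \emph{driver} is a thread that waits for each thread it starts, as do all
of its descendants. Its updates thus happen in an order that the program
controls. To \emph{run} a product $B_1\cdots B_m$ means to apply $B_m$ first
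and $B_1$ last. A driver applies $A^\circ$ by having a new thread apply $A$.
So it can run any product of generators of $M$ that does not contain $Z$. For
any $P\in M$, it can also apply $P_{ss}$ to the shared registers. To do so,
it writes $P$ as a product of generators and runs each maximal $Z$-free
factor in a new thread.

A driver can guess an integer as the difference of two fresh increment-only
counters. Using one test, it can \emph{record} its registers in such
integers. It can also \emph{set} its registers to linear expressions in
guessed integers, by adding constants in a loop and then testing.

Suppose that a driver can check $z=mn$ for guessed $z,m,n\in\N$ using a
bounded number of tests. Given an instance of Hilbert's tenth problem, it can
guess a solution and check the equations in turn. Then $\Reach(\UU)$ is
undecidable. In this situation we say that the type \emph{multiplies}.

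\begin{lemma}\label{lem:growth}
If some map of $\UU$ is not affine, or if (T1) fails, then $\Reach(\UU)$ is
undecidable with one bank and increment-only counters.
\end{lemma}
\begin{proof}
Suppose that a coordinate $f_i$ of some map has degree $k\ge2$. Choose an
integer vector $b$ on which its homogeneous part of degree $k$ is non-zero.
By setting, updating and recording, a driver evaluates $F(m)=f_i(mb)$, a
polynomial of degree $k$. The $(k-2)$th finite difference of $F$ has degree
two. So $m^2$ is determined by a linear equation in $m$ and
$F(m),\dots,F(m+k-2)$. Since $2mn=(m+n)^2-m^2-n^2$, the type multiplies.

Now let the maps be affine and $M$ infinite. Take $T\in M$ with infinitely
many powers. If $T=PZQ$ for some $P,Q\in M$, then $T^{n+1}=P(ZQPZ)^nQ$ for
$n\ge1$, so $(QP)_{ss}$ also has infinitely many powers. In that case we
replace $T$ by $(QP)_{ss}$ and use only the shared registers. Either way, a
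driver can apply $T$ to a vector $z$ of its registers. We may replace $T$ by
any of its positive powers.

Suppose that $T$ has an eigenvalue $\lambda$ with $|\lambda|>1$. We may
assume $|\lambda|\ge4$. Take a complex row vector $u$ with $uT=\lambda u$ and
a unit vector $b$ with $ub\neq0$. Let the letter $\sigma\in\{1,2\}$ stand for
$z:=Tz+\sigma b$. Starting from zero, the word $\sigma_1\cdots\sigma_n$
yields
\[
 uz=ub\sum_i\sigma_i\lambda^{n-i}.
\]
A non-zero polynomial with coefficients in $\{-2,\dots,2\}$ has no root of
modulus at least $4$, so different words yield different vectors. The driver
performs a word of one context-free language, records $z$, sets $z$ to zero,
performs a word of a second language, and compares. It can succeed iff the
languages intersect.

Otherwise, by Kronecker's theorem, every eigenvalue is zero or a root of
unity. After taking a power, the eigenvalues lie in $\{0,1\}$ and all Jordan
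blocks for $0$ have size one. As $T$ is not idempotent, some Jordan block for
$1$ has size at least two. So there are integer vectors $b$ and $c\neq0$ with
$Tb=b+c$ and $Tc=c$. Then $T^n(mb)=mb+mn\,c$. The driver counts the
applications of $T$ in a counter, and the type multiplies. \qed
\end{proof}

\paragraph{Oscillators.}
An \emph{oscillator} is a driver over two banks that adds no constants and
behaves as follows. While in the initial control-state, it performs any
finite sequence of \emph{rounds}, each on a bank of its choice. It then
changes the control-state, possibly performs more updates, and reads the sum
of two integer forms, one on each bank. We require a fixed non-constant
sequence of shared weights, beginning and ending in the same weight $\bar p$,
such that:
\begin{itemize}
\item during each round on bank $j$, the shared weight of bank $j$ passes
through this sequence;
\item at all other times in the initial control-state, it equals $\bar p$.
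\end{itemize}

\begin{lemma}\label{lem:osc}
If $\UU$ admits an oscillator, then $\Reach(\UU)$ is undecidable with two
banks and increment-only counters.
\end{lemma}
\begin{proof}
Choose $b\in\Z^d$ such that $pb$ is not constant along the sequence. Let
$\alpha$ be its maximum and $\beta$ its minimum. A bank is \emph{high} when
its shared weight has $pb=\alpha$, and \emph{low} when $pb=\beta$. Replacing
$b$ by $-b$ if necessary, assume that in a round the bank is high before it
is first low. A \emph{fall} is a transition after which the bank is low for
the first time since it was last high. Every round has the same number
$h\ge1$ of falls. In the initial control-state there are no other falls.

Given context-free languages $L_1,L_2$ over $\{1,2\}$, we run two
\emph{observers} in parallel with the oscillator. They can move only in the
initial control-state. Observer $i$ generates a word of $L_i$. For each
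letter $j$, it repeats the following $h$ times: add $b$ to the shared
registers of bank $j$, then add $-b$. These updates have the identity matrix,
so they do not affect any weights.

Counters record the number of rounds on each bank, and the number of
occurrences of each letter for each observer. The final test requires that,
for each $j$, these three numbers agree. It also requires that the value read
is $2nh(\alpha-\beta)$, where $n$ is the total number of rounds. All threads
are then joined.

By Lemma~\ref{lem:value}, adding $b$ contributes at most $\alpha$ to the
value read, and adding $-b$ contributes at most $-\beta$. So, given that the
counts agree, the test holds iff every $b$ is added when the bank is high and
every $-b$ when it is low. If $L_1$ and $L_2$ share a word, the oscillator can
choose its banks according to that word, and the observers can place one pair
of additions around each fall.

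Conversely, suppose that the test holds, and fix an observer and a bank $j$.
Each of the observer's pairs of additions to bank $j$ encloses a fall of that
bank. The pairs are disjoint in time and there are as many pairs as falls, so
the $k$th pair encloses the $k$th fall. Hence the time spent on the $k$th
occurrence of letter $j$ contains a transition of the $k$th round on bank
$j$. Letters occupy disjoint intervals of time, and so do rounds. Therefore
the observer's word is the sequence of banks chosen by the oscillator. This
holds for both observers, so $L_1\cap L_2\neq\emptyset$. \qed
\end{proof}

\paragraph{Failure of (T2).}
Suppose that (T2) fails. Then there are an integer weight $w$ and generators
$B_1,\dots,B_m$ of $M$ such that $wB_1\cdots B_m=w$ and the shared part is
not constant along the way. If no $B_i$ is $Z$, let a round on bank $j$ run
this product on bank $j$, and let the driver finally read $w$ on both banks.
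This is an oscillator.

If $Z$ occurs, rotate the cycle so that $B_m=Z$. Then $w$ has local part
zero. A round now runs each maximal $Z$-free factor in a new thread. Such a
thread has local weight zero when it ends, which is the local weight with
which the cycle enters that factor. So the shared weight follows the cycle,
and we again have an oscillator.

\paragraph{Failure of (T3).}
Finally, assume that (T1) and (T2) hold and (T3) fails. Take $A\in\Mats$ and
an integer weight $p$ such that $pA_{ss}=p$ and $q=pA_{s\ell}$ is not silent.
Take a shortest sequence $A_1,\dots,A_m$ along which $q$ has a non-zero
emission $\delta$. Put $P=A_1\cdots A_m$ and $C=P_{ss}$. By~\eqref{eq:emit},
for every $p'$ the shared part of $(p',q)P$ is $p'C+\delta$. By
Lemmas~\ref{lem:acyclic} and~\ref{lem:corner}, $C^{d+1}=C^d$.

A \emph{layer} on a bank is a new thread that runs $P$, possibly starts and
waits for further threads, applies $A$, and ends. Consider $n$ nested layers,
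after which the driver reads $px$. Going backwards, we first meet the $n$
applications of $A$. Each leaves the shared weight at $p$ and gives its own
thread the local weight $q$. We then meet the $n$ runs of $P$, each of which
maps the shared weight $p'$ to $p'C+\delta$. The shared weight at the start
is therefore
\[
 p_n=pC^n+\delta(I+C+\dots+C^{n-1}),
 \qquad\text{so that}\qquad
 p_{d+n}=p_d+n\,\delta C^d .
\]

If $\delta C^d\neq0$, choose an integer vector $b$ with $\delta C^db\neq0$.
The driver sets $x=kb$, executes $d+n$ nested layers, and reads
$k\,p_db+kn\,\delta C^db$. Hence the type multiplies.

If $\delta C^d=0$, we build an oscillator with $\bar p=pC^d$. A round on bank
$j$ applies $C$ to the shared registers of that bank $d$ times, using new
threads. It then opens a layer on bank $j$, and ends when that layer has run
$P$. The next round takes place inside this layer. After the last round, the
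innermost thread changes the control-state and applies $C^d$ to both banks,
again using new threads. All layers then finish, each applying $A$ to its own
bank, and the driver reads $px$ on both banks.

Going backwards, both banks have shared weight $\bar p$ at the change of
control-state. Each layer then has local weight $q$ on its own bank and zero
on the other. A round takes the weight of its bank from $\bar p$ to
$\bar pC+\delta=\bar p+\delta$, and then to $(\bar p+\delta)C^d=\bar p$. As
$\delta\neq0$, this is an oscillator. Together with Lemmas~\ref{lem:growth}
and~\ref{lem:osc}, this proves Theorem~\ref{thm:undec}. \qed

\section{Programs with Shared Registers Only}\label{sec:shared}

Without local registers we obtain a normal form, the exact complexity, and
undecidability from a single bank.

\begin{theorem}\label{thm:shared}
Consider register types $\UU$ with $e=0$.
\begin{enumerate}
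\item $\UU$ is tame iff its maps are affine and their matrices generate an
acyclic monoid.
\item For each tame $\UU$, the problem $\Reach(\UU)$ is NP-complete. It is
\NEXP-complete when $\UU$ is part of the input and is promised to be tame.
\item For every other $\UU$, it is undecidable with one bank and
increment-only counters.
\end{enumerate}
\end{theorem}

When $e=0$, the monoid $M$ is generated by $\Mats$, condition (T3) is
vacuous, and (T2) says that there are no proper cycles. So part (1) is
Lemma~\ref{lem:acyclic}.

\paragraph{Upper bounds.}
In the construction of Section~\ref{sec:dec}, leaves now need no annotation.
By Lemma~\ref{lem:acyclic}, the weight of each probe changes at most $2^d$
times, including the change at its test. Instead of building the whole
annotated control, we guess the sequence of rules that change the
control-state or some weight. We compute the weights backwards along this
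sequence. The new control is this path, with those self-loops of the program
that leave the current weights unchanged. For fixed $\UU$ the resulting
instance has polynomial size. When $\UU$ is part of the input, both the
length of the path and the bit-size of the weights are at most exponential.
Theorem~\ref{thm:HL} gives membership in NP and in \NEXP\ respectively.

\paragraph{Lower bounds.}
NP-hardness holds because a program can guess integers and test a Presburger
formula. For \NEXP-hardness we use the following problem: given two
context-free grammars and $n$ in unary, do they generate a common word of
length $2^n$? The accepting computations of a Turing machine on a given input
form the intersection of two context-free languages with grammars of
polynomial size~\cite{Har67}. Allowing padding at the end shows that the
problem is \NEXP-hard. By inserting a separator after every letter, we may
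assume that adjacent letters always differ.

We use registers $m_{t,\sigma}$ for $t\in\{1,2\}$ and each letter $\sigma$,
and registers $u_{i,c}$ for $0\le i\le n$ and $c\in\{0,1\}$. The assignments
are
\begin{align*}
 \mathit{collect}_{\sigma,c}:&\quad
   \Bigl(u_{0,c}:=\sum_{t}\sum_{\tau\neq\sigma}m_{t,\tau},\quad
         m_{t,\tau}:=0\text{ for all }t,\tau\Bigr),\\
 \mathit{add}_{i,c}:&\quad u_{i,c}:=u_{i-1,0}+u_{i-1,1}\qquad(i\ge1).
\end{align*}
They generate an acyclic monoid: put the registers $m_{t,\sigma}$ first and
order the others by $i$.

Thread $t\in\{1,2\}$ generates a word of the $t$th grammar. For each letter
$\sigma$ it increments $m_{t,\sigma}$ and a length counter. A third thread
calls $\mathit{sum}(n,0)$. Here $\mathit{sum}(0,c)$ performs
$\mathit{collect}_{\sigma,c}$ for a letter $\sigma$ of its choice. For
$i\ge1$, the procedure $\mathit{sum}(i,c)$ calls $\mathit{sum}(i-1,0)$, calls
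$\mathit{sum}(i-1,1)$, and performs $\mathit{add}_{i,c}$. After the threads
are joined, one test checks that both lengths are $2^n$, and that $u_{n,0}$
and all $m_{t,\sigma}$ are zero.

The final value of $u_{n,0}$ is the number of letters that differed from the
letter chosen when they were collected. Suppose that the test holds. Since
adjacent letters differ, each of the $2^n$ collections takes at most one
letter from each thread. All letters are collected, so it takes exactly one
from each, and the two words are equal. Conversely, a common word of length
$2^n$ gives a successful run in which the three threads take turns. This
proves part (2).

\paragraph{Undecidability with one bank.}
By Lemma~\ref{lem:growth}, we may assume that the maps are affine, $M$ is
finite, and some weight lies on a proper cycle. With one bank, a driver may
have just one cycle to follow, and its rounds then spell no word. So we let
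two threads drive the cycle together. Their updates may interleave in
unintended ways, and the next lemma allows one test to exclude this.

\begin{lemma}\label{lem:hull}
There are distinct integer weights $u_0,u_1$ with $u_0M=u_1M$ that are both
vertices of the convex hull of this orbit.
\end{lemma}
\begin{proof}
Among the integer weights on proper cycles, choose one whose orbit $O$ is
smallest. Let $S=\{u\in O:uM=O\}$. Then $|S|\ge2$, and every element of $S$
lies on a proper cycle. The set $O\setminus S$ is closed under $M$, and by
minimality none of its elements lies on a proper cycle. Hence every infinite
sequence $w,wA_1,wA_1A_2,\dots$ with $w\in O\setminus S$ is eventually
constant. By linearity, the same holds for all $w$ in the span $W$ of
$O\setminus S$. So $W$ is an invariant subspace disjoint from $S$.

If no vertex of the hull were in $S$, we would have $S\subseteq W$. Suppose
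that exactly one vertex $u$ is in $S$, and take another element $uP$ of $S$.
Writing it as a convex combination of vertices gives $uP\equiv\lambda u$
modulo $W$. Here $\lambda<1$ because $uP\neq u$, and $\lambda>0$ because
$uP\notin W$. The weights $uP^n\equiv\lambda^nu$ are then pairwise distinct,
which contradicts the finiteness of $M$. \qed
\end{proof}

Let $O=u_0M$. For $i\in\{0,1\}$, choose an integer vector $b_i$ such that
$u_i$ is the unique maximiser of $wb_i$ over $w\in O$. Choose also a shortest
product of matrices of $\Mats$ that takes $u_i$ to $u_{1-i}$. The
\emph{macro} $X_i$ runs this product, one matrix per step, and adds $b_i$ in
its last update.

Two threads execute macros, and a counter $n_i$ counts the executions of
$X_i$. After the threads are joined, we test
\[
 u_0x=n_0\,u_0b_0+n_1\,u_1b_1 .
\]
All weights of the form $u_0x$ along the run lie in $O$. From here on we read
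the run backwards. By Lemma~\ref{lem:value}, the test holds iff every $X_i$
begins at weight $u_i$. Suppose that it holds. The inner weights of a
shortest path differ from $u_0$ and $u_1$, so by induction no macro begins
while another is in progress. The macros therefore occur one at a time, in
the order $X_0,X_1,X_0,\dots$. Conversely, every such schedule passes the
test.

Given context-free languages $L_1,L_2$ over $\{1,2\}$, let thread $t$
generate a word of $L_t$. In backward order, thread 1 executes
$X_0^{2\sigma}X_1^{2\sigma}$ for a letter $\sigma$, and thread 2 executes
$X_1^{2\sigma}X_0^{2\sigma}$. Let $h_1$ be the number of macros $X_0$ minus
the number of macros $X_1$ executed so far by thread 1. Define $h_2$ for
thread 2 with the opposite sign. Each letter $\sigma$ is a \emph{hill}, on
which $h_t$ climbs from $0$ to $2\sigma$ and returns. The macros alternate as
required iff
\[
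 h_2\le h_1\le h_2+1
\]
holds throughout. For equal words this can be achieved, with thread 1 moving
first on the way up and thread 2 moving first on the way down.

Conversely, assume the inequalities. Every hill of thread 2 lies within a
hill of thread 1, and every hill of thread 1 contains at least one hill of
thread 2. It cannot contain two, because $h_1$ would be at least $2$ at both
peaks and at most $1$ between them. The heights of corresponding hills are
even and differ by at most one, so they are equal. Hence the words are equal.
The test can thus succeed iff $L_1\cap L_2\neq\emptyset$. This proves part
(3), and with it Theorem~\ref{thm:shared}. \qed

\section{Extensions and Future Work}

For registers that are tested only at synchronisations and admit arbitrary
constant shifts, tameness is the exact boundary of decidability among
polynomial assignments. It is strictly stronger than the finite monoid
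condition used for sequential programs.

Two questions remain for types with local registers. We do not know whether
one bank always suffices for undecidability, and we have not determined the
complexity for each tame type. The model could also be extended so that local
values are passed to new threads and returned at joins, or tested on
self-loops. Our results do not cover these features. Finally, the lower bounds
add constants in chosen directions, so restricting the available constants
may give further decidable cases.

\end{document}
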